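# Negative Dependence in Knockout Tournaments with Unequal Players

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scores in a randomly drawn knockout tournament with $2^\ell$ players are known to be *negatively associated* (NA) if the players are equally strong. The known counterexample for unequal players relies on a cycle of defeats. We ask what remains true when the strengths are unequal but transitive. The whole score vector can then fail to be negatively orthant dependent, so we study the survivors of each round. For arbitrary Bradley–Terry strengths and a uniformly random draw, we prove that the set of first-round winners is *strongly Rayleigh* (SR), and therefore NA and negatively regression and tail dependent. Equivalently, the hafnian of $\big((z_i+z_j)/(w_i+w_j)\big)$ is a stable polynomial in $\mathbf z$ for all positive $w_i$. Neither restriction can simply be dropped. In the first round, NA can fail in the Thurstone model. In the Bradley–Terry model, it can fail in every round $k$ with $2\le k\le \ell-2$. If the players form tiers, with fair duels inside a tier and no upsets between tiers, then the survivors of every round are SR.

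**MSC2020 subject classification**: Primary 62H05; Secondary 60E15, 32A60

## 1 Introduction

### 1.1 Negative dependence

Negative dependence can be expressed through covariances, through conditional distributions, or through the zeros of a generating function. We use all three. Let $[n]=\{1,\dots,n\}$, let $\mathbf X_I$ be the subvector of $\mathbf X$ indexed by $I\subset[n]$, and let $\le_{\rm st}$ be the usual stochastic order. Monotonicity is meant in the weak sense, and conditioning events have positive probability.

**Definition 1.1** (Joag-Dev and Proschan, 1983). $\mathbf X$ is NA if ${\rm Cov}(f(\mathbf X_I),g(\mathbf X_J))\le0$ for all disjoint $I,J$ and all bounded increasing $f,g$. It is *negatively orthant dependent* (NOD) if $\mathbb P(\mathbf X\le\mathbf x)\le\prod_i\mathbb P(X_i\le x_i)$ and $\mathbb P(\mathbf X>\mathbf x)\le\prod_i\mathbb P(X_i>x_i)$ for all $\mathbf x$.

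**Definition 1.2** (Dubhashi and Ranjan, 1998). $\mathbf X$ is *negatively regression dependent* (NRD) if $[\mathbf X_I\mid\mathbf X_J=\mathbf x_J]$ is stochastically decreasing in $\mathbf x_J$ for all disjoint $I,J$. Conditioning instead on $\mathbf X_J\le\mathbf x_J$ or on $\mathbf X_J>\mathbf x_J$ defines *negative left-tail dependence* (NLTD) and *negative right-tail dependence* (NRTD). The NRD property restricted to $|J|=1$ is denoted by ${\rm NRD}_1$.

**Definition 1.3** (Borcea, Brändén and Liggett, 2009). Let $\mathbb H=\{z\in\mathbb C:{\rm Im}\,z>0\}$. A polynomial in $z_1,\dots,z_n$ is *stable* if it has no zero in $\mathbb H^n$. A random vector $\mathbf X\in\{0,1\}^n$ is SR if its generating polynomial $\mathbb E\prod_i z_i^{X_i}$ is stable.

A polynomial is *multi-affine* if it has degree at most one in each variable. We need the following facts.

- **(P1)** Among polynomials of bounded degree, the property of being stable or zero is preserved by coefficientwise limits, by positive rescaling of variables, by identifying variables, and by giving a variable a real value (Wagner, 2011, Section 2).
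- **(P2)** If $f$ is multi-affine and symmetric and $z_1,\dots,z_r\in\mathbb H$, then $f(z_1,\dots,z_r)=f(z,\dots,z)$ for some $z\in\mathbb H$. This is the Grace–Walsh–Szegő theorem (Wagner, 2011, Theorem 4.1).
- **(P3)** Let $T$ be a linear operator on multi-affine polynomials in $\mathbf z$. If $T\prod_i(z_i+y_i)$ is stable in $(\mathbf z,\mathbf y)$, then $Tf$ is stable or zero for every stable multi-affine $f$ (Borcea and Brändén, 2009, Theorem 1.1).
- **(P4)** Let $A$ be a nonnegative $n\times d$ matrix, and let $A_C$ be its submatrix with row set $C$. Then $\sum_{|C|=d}{\rm per}(A_C)\prod_{c\in C}z_c$ is stable or zero (Choe et al., 2004, Theorem 10.2).
- **(P5)** An SR vector is NA, and it remains NA after conditioning on the values of any of its coordinates (Borcea, Brändén and Liggett, 2009, Section 4.2).

Also, ${\rm NRD}_1$ implies NOD (Block, Savits and Shaked, 1985). The next lemma is standard, and we include a proof for completeness.

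**Lemma 1.1.** *Let $\mathbf X\in\{0,1\}^n$. If $\mathbf X$ is SR, then it is NA, NRD, NLTD and NRTD. Each of these four properties implies that*
$$
\mathbb P(\mathbf X_I=\mathbf 0,\ \mathbf X_J=\mathbf 1)\ \ge\ \mathbb P(\mathbf X_I=\mathbf 0)\,\mathbb P(\mathbf X_J=\mathbf 1)\tag{1.1}
$$
*for disjoint $I,J$. The property ${\rm NRD}_1$ implies (1.1) when $|J|=1$.*

*Proof.* Let $j\notin I$, and let the event $F$ fix some coordinates outside $I\cup\{j\}$. By (P5),
$$
[\mathbf X_I\mid F,X_j=1]\le_{\rm st}[\mathbf X_I\mid F]\le_{\rm st}[\mathbf X_I\mid F,X_j=0].\tag{1.2}
$$
The tail events of a binary vector have the form $\{\mathbf X_D=\mathbf 0\}$ or $\{\mathbf X_D=\mathbf 1\}$. Enlarging $D$ one index at a time gives NLTD and NRTD.

For NRD it suffices to compare distinct support points $\mathbf x_J\le\mathbf x_J^*$ of $\mathbf X_J$ with no other support point between them. Let $D$ be the set of indices where they differ. Given $\mathbf X_{J\setminus D}=\mathbf x_{J\setminus D}$, the variables $X_j$, $j\in D$, are equal and not constant. Hence $|D|=1$ by (P5), and (1.2) applies.

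Inequality (1.1) says that the increasing events $\{\mathbf X_I\ne\mathbf 0\}$ and $\{\mathbf X_J=\mathbf 1\}$ have nonpositive correlation. This is immediate under NA. It follows by conditioning on $\mathbf X_I$ under NRD or NLTD, and by conditioning on $\mathbf X_J$ under NRTD or ${\rm NRD}_1$. ∎

### 1.2 Tournaments

A knockout tournament has $n=2^\ell$ players. Player $i$ beats player $j$ with probability $p_{ij}=1-p_{ji}$, duels are independent, and losers leave. Under a *random draw*, the remaining players are paired uniformly at random in each round. Equivalently, the players are placed uniformly at random on the leaves of a complete binary tree. Let $S_i$ be the number of wins of player $i$, and put
$$
W_i^{(k)}=1_{\{S_i\ge k\}},\qquad k\in[\ell].
$$
Thus $\mathbf W^{(k)}$ records the survivors of round $k$. The tree splits into $n/2^k$ *blocks* of $2^k$ leaves, and each block produces one of these survivors. We consider three models of strength.

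(1) *Transitive strengths.* With $p_{cc}=1/2$, the players can be labelled so that $p_{ac}\ge p_{bc}$ for all $a<b$ and all $c$. This is strong stochastic transitivity. It includes the Thurstone model $p_{ij}=\Phi(\theta_i-\theta_j)$, where $\Phi$ is the standard normal distribution function, and the next two models.

(2) *Bradley–Terry strengths* (Zermelo, 1929; Bradley and Terry, 1952). Here $p_{ij}=w_i/(w_i+w_j)$ for some $w_1,\dots,w_n>0$.

(3) *Tiered strengths.* The set $[n]$ is cut into intervals, called tiers. For $i<j$, we have $p_{ij}=1/2$ if the two players share a tier, and $p_{ij}=1$ otherwise. One tier means equal strength, and $n$ tiers mean a *strict ranking*.

### 1.3 Motivation

For a random draw and equal strength, Malinovsky and Rinott (2023) proved that $\mathbf S$ is NA, and Su, Zou and Hu (2025) proved that it is NRD, NLTD and NRTD. Both proofs use the fact that $\mathbf S$ is then a uniform permutation of a fixed vector. Both papers show that the conclusions fail for unequal players, by an example in which 1 beats 2, 2 beats 3, and 3 beats 1. It is natural to ask whether the cycle is to blame. For the whole score vector, it is not.

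**Example 1.2.** Take eight strictly ranked players and a random draw. Player 7 can beat only player 8, so $\mathbb P(S_7\ge1)=1/7$. Player 5 wins twice exactly when his half of the tree is $\{5,6,7,8\}$, so $\mathbb P(S_7\ge1\mid S_5\ge2)=1/3$. Hence $\mathbf S$ is not NOD. By continuity, the same holds for widely spaced Bradley–Terry strengths. ∎

This example compares two different rounds. It leaves the following question, which does not seem to have been considered: *are the survivors of a given round negatively dependent when the strengths are transitive?* Given the placement on the tree, the generating polynomial of $\mathbf W^{(k)}$ is a product of nonnegative linear forms, and so it is stable. The difficulty lies in averaging over the draw, since mixtures do not preserve negative dependence. Our answers for a random draw are as follows.

| Strengths | First round | Rounds $2\le k\le\ell-2$ |
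|---|---|---|
| Transitive | ${\rm NRD}_1$ (Theorem 2.2), not always NA (Example 2.1) | not always NA (Theorem 3.1) |
| Bradley–Terry | SR (Theorem 2.3) | not always NA (Theorem 3.1) |
| Tiered | SR (Theorem 3.3) | SR, in fact for every $k$ (Theorem 3.3) |

The main result is Theorem 2.3. The closest earlier results concern permanents. Grace's apolarity theorem amounts to the stability of ${\rm per}(x_i+y_j)$. In proving the monotone column permanent conjecture, Brändén, Haglund, Visontai and Wagner (2011) showed that a permanent is stable if its entries are $x_i$ on one side of a staircase and $y_j$ on the other. These are the two extreme cases of the bipartite form of our theorem (Remark 2.8). Campbell, Perales and Popa (2026) prove stability for a different deformation, which weights permutations by their number of cycles.

Our proof moves from equal to arbitrary strengths along an evolution built from two-variable stability preservers. Such evolutions go back to the Lee–Yang theorems of Asano (1970) and Suzuki and Fisher (1971). Borcea, Brändén and Liggett (2009) used them for the symmetric exclusion process; see also Purbhoo (2018) and Wei (2026). The new ingredient is Lemma 2.6, which shows that subtracting a common amount from all Bradley–Terry strengths is an evolution of this kind.

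Section 2 treats the first round, and Section 3 the later rounds.

## 2 The first round

In this section $n=2m$ may be any even number, and $\mathbf W=\mathbf W^{(1)}$.

### 2.1 The first round with transitive strengths

Transitivity alone gives none of NA, NRD, NLTD and NRTD.

**Example 2.1.** Take a random draw with a top class $I=\{1,2\}$, a middle class $\{3,4,5\}$ and a bottom class $J=\{6,7,8\}$. Duels inside a class are fair. A player beats an opponent one class higher with probability $q\in(0,1/2]$, and two classes higher with probability $r\in[0,q]$. These strengths are transitive.

Of the 105 draws, 18 pair both top players with middle players, and 6 pair all bottom players with middle players. Therefore
$$
\mathbb P(\mathbf W_I=\mathbf 0)\,\mathbb P(\mathbf W_J=\mathbf 1)\ge\frac{18q^2}{105}\cdot\frac{6q^3}{105}>\frac{q^5}{103}.
$$
If both events occur, there is no duel inside $I$ or inside $J$. As there are only three middle players, there are then one or two duels between $I$ and $J$. Given such a draw, the joint event has probability $rq^3$ or $r^2q$, respectively. So (1.1) fails whenever $r\le q^2/103$, and $\mathbf W$ is then not NA, NRD, NLTD or NRTD.

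The Thurstone model with levels $2d,d,0$ has $q=\Phi(-d)$ and $r=\Phi(-2d)$. Since $r/q^2\to0$ as $d\to\infty$, it gives a counterexample for all large $d$. ∎

A weaker property does hold.

**Theorem 2.2.** *For transitive strengths and a random draw, $\mathbf W$ is ${\rm NRD}_1$ and, hence, NOD.*

*Proof.* Fix $i$ with $0<\mathbb P(W_i=1)<1$. We couple a round conditioned on $W_i=1$ with a round conditioned on $W_i=0$, so that every winner other than $i$ in the former also wins in the latter.

In the former, the opponent $a$ of $i$ has mass function proportional to $p_{ia}$, which increases in $a$. In the latter, the opponent $b$ has mass function proportional to $1-p_{ib}$, which decreases in $b$. We may therefore couple them so that $b\le a$. Given the duel of $i$, the other $n-2$ players play an ordinary randomly drawn round.

If $a=b$, use the same remaining duels and results in both copies. If $b<a$, let $c$ be the opponent of $b$ in the former copy. In the latter copy let $c$ play $a$, and keep all other duels and results. Since $p_{cb}\le p_{ca}$, we can arrange that $c$ beats $a$ whenever $c$ beats $b$. Finally, $a$ loses in the former copy and $b$ wins in the latter. This is the required coupling. ∎

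### 2.2 The first round with Bradley–Terry strengths

We also allow a *seeded draw*, in which a fixed set of $m$ players is matched to the other $m$ players by a uniformly random bijection. The seeds need not be the strongest players.

**Theorem 2.3.** *Consider $n=2m$ players with arbitrary Bradley–Terry strengths. Under a random or a seeded draw, $\mathbf W$ is SR and, hence, NA, NRD, NLTD and NRTD.*

*Proof.* Let $G$ be the set of pairs that may meet. It is the edge set of the complete graph $K_{2m}$ or of the complete bipartite graph $K_{m,m}$. Let $\mathcal M$ be the set of perfect matchings of $G$, and define
$$
H(\mathbf z;\mathbf w)=\sum_{M\in\mathcal M}\ \prod_{ij\in M}\frac{z_i+z_j}{w_i+w_j}.\tag{2.1}
$$
The generating polynomial of $\mathbf W$ is $H(w_1z_1,\dots,w_nz_n;\mathbf w)/|\mathcal M|$. The theorem follows from Lemma 2.4 below, (P1) and Lemma 1.1. ∎

**Lemma 2.4.** *For $G=K_{2m}$ or $K_{m,m}$ and all $w_1,\dots,w_n>0$, the polynomial (2.1) is stable in $\mathbf z$.*

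Its proof needs two more lemmas. For a pair $e=ij$, write a multi-affine polynomial as $f=f_{00}+z_if_{10}+z_jf_{01}+z_iz_jf_{11}$, where the four coefficients do not involve $z_i$ or $z_j$. Define
$$
E_ef=(z_i+z_j)(f_{10}+f_{01}).
$$
The first lemma is a variant of the partial symmetrization theorem of Borcea, Brändén and Liggett (2009, Theorem 4.20). After renaming variables, both rest on the stability of the same quadratic polynomial.

**Lemma 2.5.** *For $t\ge0$, the operator ${\rm Id}+tE_e$ maps each stable multi-affine polynomial to a stable polynomial or to zero.*

*Proof.* The operator sends $\prod_r(z_r+y_r)$ to $Q\prod_{r\ne i,j}(z_r+y_r)$, where
$$
Q=(z_i+y_i)(z_j+y_j)+t(z_i+z_j)(y_i+y_j).
$$
By (P3), it suffices to show that $Q\ne0$ for $z_i,z_j,y_i,y_j\in\mathbb H$. With $\phi(u)=(u+y_i)/(u+z_j)$, we have
$$
Q=(z_i+z_j)(y_j+z_j)\,[\phi(z_i)+t\phi(y_j)].
$$
The points $-y_i$ and $-z_j$ lie in the open lower half-plane. Hence $\phi(\mathbb H)$ is an open disc or the single point 1, and it does not contain 0. By convexity it contains $[\phi(z_i)+t\phi(y_j)]/(1+t)$. Thus $Q\ne0$. ∎

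**Lemma 2.6.** *Let $G=K_{2m}$ or $K_{m,m}$. For $s\ge0$, put $H_s=H(\,\cdot\,;w_1+s,\dots,w_n+s)$ and $c_{ij}(s)=1/(w_i+w_j+2s)$. Then*
$$
\frac{d}{ds}H_s=-2\sum_{e\in G}c_e(s)\,(E_e-{\rm Id})\,H_s.\tag{2.2}
$$

*Proof.* We suppress $s$ in $c_e(s)$. Put $v_M=\prod_{ij\in M}(z_i+z_j)$ and $c_M=\prod_{e\in M}c_e$, so that $H_s=\sum_Mc_Mv_M$. Since $dc_e/ds=-2c_e^2$,
$$
\frac{d}{ds}H_s=-2\sum_{N\in\mathcal M}\Big(\sum_{e\in N}c_e\Big)c_Nv_N.\tag{2.3}
$$

Let $e=ij\in G$ and $M\in\mathcal M$. If $e\in M$, then $E_ev_M=2v_M$. Otherwise $M$ contains two edges $ia$ and $jb$, and
$$
E_e\big[(z_i+z_a)(z_j+z_b)\big]=(z_i+z_j)(z_a+z_b).
$$
In this case $E_ev_M=v_N$, where $N$ is obtained from $M$ by replacing $ia,jb$ with $ij,ab$. For both choices of $G$, the ends of a path with three edges are adjacent. So $ab\in G$ and $N\in\mathcal M$.

Fix $N\in\mathcal M$. A *switch* of $N$ consists of an unordered pair $\{e,f\}$ of distinct edges of $N$, together with a different perfect matching $\{g,h\}\subset G$ of the same four vertices. The switched matching has weight $c_Nc_gc_h/(c_ec_f)$, and the rule above takes it back to $N$ exactly for the two operators $E_e$ and $E_f$. Collecting terms gives $\sum_{e\in G}c_eE_eH_s=\sum_N\beta_Nc_Nv_N$, where
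$$
\beta_N=2\sum_{e\in N}c_e+\sum_{\text{switches of }N}(c_e+c_f)\,\frac{c_gc_h}{c_ec_f}.
$$

Now we use the Bradley–Terry form. Both $1/c_e+1/c_f$ and $1/c_g+1/c_h$ equal the total shifted strength of the four players. Therefore
$$
(c_e+c_f)\frac{c_gc_h}{c_ec_f}=\Big(\frac1{c_g}+\frac1{c_h}\Big)c_gc_h=c_g+c_h.
$$
Each edge $g\in G\setminus N$ belongs to exactly one switch: $e$ and $f$ are the edges of $N$ at its ends, and $h$ joins the two remaining vertices. Hence
$$
\beta_N=2\sum_{e\in N}c_e+\sum_{g\in G\setminus N}c_g=\sum_{e\in N}c_e+\sum_{e\in G}c_e.
$$
It follows that $\sum_{e\in G}c_e(E_e-{\rm Id})H_s=\sum_N\big(\sum_{e\in N}c_e\big)c_Nv_N$. Comparison with (2.3) proves (2.2). ∎

*Proof of Lemma 2.4.* Let $R=\sum_{M\in\mathcal M}v_M$, which corresponds to equal strength. For $K_{2m}$, the polynomial $R$ is symmetric and equals $|\mathcal M|(2z)^m$ when all variables equal $z$. For $K_{m,m}$, it is symmetric within each side and equals $|\mathcal M|(z+z')^m$ when the variables of the two sides equal $z$ and $z'$. In both cases $R$ is stable by (P2).

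Equation (2.2) is a linear differential equation with smooth coefficients on the finite-dimensional space of multi-affine polynomials. For $T>0$, let $U_T$ be the linear map that sends the value of a solution at $s=T$ to its value at $s=0$. In particular, $U_TH_T=H_0$. For $L\in\mathbb N$ and $\delta=T/L$, define
$$
V_r=\prod_{e\in G}\frac{{\rm Id}+2\delta c_e(r\delta)E_e}{1+2\delta c_e(r\delta)},\qquad r\in[L],
$$
with the factors in any fixed order. Uniformly in $r$,
$$
V_r={\rm Id}+2\delta\sum_{e\in G}c_e(r\delta)(E_e-{\rm Id})+O(\delta^2).
$$
So $V_1V_2\cdots V_L\to U_T$ as $L\to\infty$, by the convergence of Euler's method. This has two consequences. By Lemma 2.5 and (P1), $U_TR$ is stable or zero. Also, $U_T$ preserves the coefficientwise order $\preceq$ on real polynomials, because every $E_e$ does.

Let $w^*=\max_iw_i$. From (2.1),
$$
(2T+2w^*)^{-m}R\ \preceq\ H_T\ \preceq\ (2T)^{-m}R.
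$$
Applying $U_T$ and rearranging, we obtain
$$
H_0\ \preceq\ (2T)^{-m}U_TR\ \preceq\ (1+w^*/T)^mH_0.
$$
Thus $(2T)^{-m}U_TR\to H_0$ as $T\to\infty$. Since $H_0\ne0$, it is stable by (P1). ∎

**Corollary 2.7.** *Assume Bradley–Terry strengths.*

1. *Under a random or a seeded draw, the number of first-round winners in any fixed set of players is distributed as a sum of independent Bernoulli variables.*
2. *Take any number of players. Give byes to a uniformly random set of $b$ of them, and pair the rest, assumed even in number, uniformly at random. Then the indicator vector of the players who advance is SR.*
3. *If $2m$ players play a fixed number of rounds without elimination, with an independent random draw in each round, then their total scores are NA.*

*Proof.* (1) In the generating polynomial, put $z_i=z$ on the given set and $z_i=1$ elsewhere. By (P1) the result has only real zeros. Its coefficients are nonnegative, so it factors into Bernoulli generating functions.

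(2) Add $b$ dummy players of strength $\epsilon$, apply Theorem 2.3, and set the dummy variables equal to 0. Draws in which two dummies meet then contribute nothing. A duel between player $i$ and a dummy contributes $w_iz_i/(w_i+\epsilon)$, which tends to $z_i$ as $\epsilon\to0$. The limit is a positive multiple of the required generating polynomial, and it is stable by (P1).

(3) A sum of independent NA vectors is NA (Malinovsky and Rinott, 2023, Lemma 1). ∎

**Remark 2.8.** For a seeded draw, Theorem 2.3 says that
$$
{\rm per}\Big(\frac{u_ix_i+v_jy_j}{u_i+v_j}\Big)_{i,j\in[m]}
$$
is stable in $(\mathbf x,\mathbf y)$ for all positive $u_i,v_j$. Equal strengths give Grace's theorem, which is the starting point of our evolution. Taking $u_i=t^{a_i}$ and $v_j=t^{b_j}$ with distinct exponents and letting $t\to\infty$ gives the staircase theorem of Brändén et al. (2011, Theorem 3.4). Their monotone column theorem covers the specialization $\mathbf y=\mathbf 1$, which describes the results of the seeds alone. Theorem 2.3 treats both sides jointly.

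The operators $E_e$ act on matchings as the contractions of the Brauer (1937) algebra with loop weight 2, and (2.2) is modelled on the equations of Knizhnik and Zamolodchikov (1984).

## 3 Later rounds

In this section $n=2^\ell$ and the draw is random. For round $k$, let $K=2^k$ be the size of a block and $m=n/K$ the number of blocks.

### 3.1 Later rounds with Bradley–Terry strengths

Given the survivors of one round, those of the next are SR by Theorem 2.3. Without this conditioning, even NA can be lost in the second round.

**Theorem 3.1.** *Let $\ell\ge4$. Take $n/2$ strong players of Bradley–Terry strength $1/\epsilon$, $n/4$ middle players of strength $1$, and $n/4$ weak players of strength $\epsilon$. If $\epsilon>0$ is small enough, then for every $k$ with $2\le k\le\ell-2$, the vector $\mathbf W^{(k)}$ is not NA, NRD, ${\rm NRD}_1$, NLTD or NRTD.*

*Proof.* Fix $k$. Let $A$ be the event that no strong player survives round $k$, and let $B$ be the event that a specified weak player survives it. By Lemma 1.1, it suffices to show that $\mathbb P(A\cap B)<\mathbb P(A)\mathbb P(B)$. Below, $c$ and $C$ denote positive constants that do not depend on $\epsilon\in(0,1)$.

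Since $K\le n/4$, the block of the specified player may consist of weak players only. Hence $\mathbb P(B)\ge c$.

Since $m\le n/4$, there is a placement in which every block has one half filled with strong players and a middle player in its other half. That middle player wins the block with probability at least $2^{-(k-1)}\epsilon/(1+\epsilon)$. Hence $\mathbb P(A)\ge c\epsilon^m$.

Call a duel in the first $k$ rounds an *upset* if a strong player loses it to a player who is not strong. Such a result has probability at most $\epsilon$, and at most $\epsilon^2$ if the winner is weak.

Suppose that $A$ occurs. Label each node of a block by the player who reaches it. Along the path from the leaf of a strong player to the root of his block, the label must stop being strong. Assign that player to the upset at which this first happens. An upset in round $r$ is assigned at most $2^{r-1}\le K/2$ players, since they all started in the loser's subtree.

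There are $mK/2$ strong players, so there are at least $m$ upsets. If there are exactly $m$, they all occur in round $k$. That round has only $m$ duels, so every survivor has then won an upset.

On $A\cap B$, therefore, either there are at least $m+1$ upsets, or there are $m$ upsets and a weak player wins one of them. Each such history of the first $k$ rounds has probability at most $\epsilon^{m+1}$, and the number of histories does not depend on $\epsilon$. For small $\epsilon$, we conclude that
$$
\mathbb P(A\cap B)\le C\epsilon^{m+1}<c^2\epsilon^m\le\mathbb P(A)\mathbb P(B).\qquad∎
$$

**Remark 3.2.** The vector $\mathbf W^{(\ell)}$ is always SR, because its generating polynomial is a nonnegative linear form. For Bradley–Terry strengths and $\ell\ge3$, the only round in which NA remains undecided is therefore $k=\ell-1$, which determines the two finalists. We also do not know whether $\mathbf W^{(k)}$ is always NOD in this model for $2\le k\le\ell-1$.

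### 3.2 Later rounds with tiered strengths

As $\epsilon\to0$, the strengths in Theorem 3.1 become tiered. In the limit itself, negative dependence is restored.

**Theorem 3.3.** *For tiered strengths and a random draw, $\mathbf W^{(k)}$ is SR for every $k\in[\ell]$ and, hence, NA, NRD, NLTD and NRTD.*

*Proof.* First consider a strict ranking, so that each block is won by its smallest label. Put $d=n-m$ and
$$
\gamma_c=\frac{(K-1)(c-1)}{K},\qquad c\in[n].
$$

We count the placements in which the eliminated players are $C=\{c_1<\dots<c_d\}$. Seat the players in the order $1,\dots,n$. A player survives exactly when he is seated in an empty block. The $t$th survivor has $K(m-t+1)$ possible leaves. When player $c_s$ is seated, $c_s-s$ blocks are nonempty and $c_s-1$ leaves are taken. So he has
$$
K(c_s-s)-(c_s-1)=K(\gamma_{c_s}-s+1)
$$
possible leaves. Consequently, the probability that $C$ is the eliminated set is proportional to
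$$
\prod_{s=1}^d(\gamma_{c_s}-s+1).\tag{3.1}
$$
This also holds for impossible sets $C$, since the first impossible step contributes a zero factor.

Define a nonnegative $n\times d$ matrix $A$ by letting $A_{cr}$ be the length of $[0,\gamma_c]\cap[r-1,r]$. Since $\gamma_n<d$, row $c$ has sum $\gamma_c$. We claim that
$$
A_{cr}>0\ \text{ and }\ c'>c\quad\Longrightarrow\quad A_{c'r}=1.\tag{3.2}
$$
Indeed, $\gamma_c$ is a multiple of $1/K$. So $\gamma_c>r-1$ gives $\gamma_c\ge r-1+1/K$, and then $\gamma_{c'}\ge\gamma_c+(K-1)/K\ge r$.

Expand ${\rm per}(A_C)$ by choosing columns for the rows $c_1,c_2,\dots$ in turn. Suppose that the first $s-1$ rows have chosen distinct columns with nonzero entries. By (3.2), row $c_s$ has entry 1 in each of these columns. Its entries in the remaining columns therefore sum to $\gamma_{c_s}-(s-1)$, whatever the earlier choices were. Hence ${\rm per}(A_C)$ equals (3.1).

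By (P4), the generating polynomial $f$ of the eliminated set is stable. The generating polynomial of $\mathbf W^{(k)}$ is
$$
g(\mathbf z)=z_1\cdots z_n\,f(1/z_1,\dots,1/z_n).
$$
Since $f$ has real coefficients, it also has no zero with all variables in the open lower half-plane. So $g$ is stable.

Now consider general tiers. Given the set of players in each block, the block winners are independent. By symmetry, each is uniform among the members of the best tier present in that block. The same law arises if we rank each tier in an independent uniformly random order and use the resulting strict ranking.

The generating polynomial of $\mathbf W^{(k)}$ is thus the average of $g(z_{\sigma(1)},\dots,z_{\sigma(n)})$ over the permutations $\sigma$ that preserve every tier. This average is multi-affine and symmetric within each tier, and it agrees with $g$ when the variables are constant on tiers. Applying (P2) to one tier at a time shows that it is stable. ∎

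## References

Asano, T. (1970). Theorems on the partition functions of the Heisenberg ferromagnets. *J. Phys. Soc. Japan* **29**, 350–359.

Block, H. W., Savits, T. H. and Shaked, M. (1985). A concept of negative dependence using stochastic ordering. *Statist. Probab. Lett.* **3**, 81–86.

Borcea, J. and Brändén, P. (2009). The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Invent. Math.* **177**, 541–569.

Borcea, J., Brändén, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.* **22**, 521–567.

Bradley, R. A. and Terry, M. E. (1952). Rank analysis of incomplete block designs. I. The method of paired comparisons. *Biometrika* **39**, 324–345.

Brändén, P., Haglund, J., Visontai, M. and Wagner, D. G. (2011). Proof of the monotone column permanent conjecture. In *Notions of Positivity and the Geometry of Polynomials*, Birkhäuser, 63–78.

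Brauer, R. (1937). On algebras which are connected with the semisimple continuous groups. *Ann. of Math.* **38**, 857–872.

Campbell, J., Perales, D. and Popa, M. (2026). Approximate finite freeness of matrices from their transposes. arXiv:2612.48868.

Choe, Y.-B., Oxley, J. G., Sokal, A. D. and Wagner, D. G. (2004). Homogeneous multivariate polynomials with the half-plane property. *Adv. in Appl. Math.* **32**, 88–187.

Dubhashi, D. and Ranjan, D. (1998). Balls and bins: a study in negative dependence. *Random Structures Algorithms* **13**, 99–124.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11**, 286–295.

Knizhnik, V. G. and Zamolodchikov, A. B. (1984). Current algebra and Wess–Zumino model in two dimensions. *Nuclear Phys. B* **247**, 83–103.

Malinovsky, Y. and Rinott, Y. (2023). On tournaments and negative dependence. *J. Appl. Probab.* **60**, 945–954.

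Purbhoo, K. (2018). Total nonnegativity and stable polynomials. *Canad. Math. Bull.* **61**, 836–847.

Su, Y., Zou, Z. and Hu, T. (2025). Negative dependence in knockout tournaments. arXiv:2505.01971.

Suzuki, M. and Fisher, M. E. (1971). Zeros of the partition function for the Heisenberg, ferroelectric, and general Ising models. *J. Math. Phys.* **12**, 235–246.

Wagner, D. G. (2011). Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.* **48**, 53–84.

Wei, D. (2026). Generators of stability-preserving semigroups, spectral gaps, and classical ground-state computation. arXiv:2609.26802.

Zermelo, E. (1929). Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. *Math. Z.* **29**, 436–460.
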